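\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\mathcal R_T^{\mathrm{vel}}}
\newcommand{\App}{\mathcal A_T}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\Lsm}{\Lambda_{\mathrm{sm}}}
\newcommand{\esm}{\epsilon_{\mathrm{sm}}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[1]

\title{A Short Proof of the Regret Bounds for\\ Predictive Flow Matching under Distribution Drift}
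\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the target of flow matching drifts, a learner has to choose its velocity field from data that are already out of date. Srikanth and Aggarwal proved that their learner DyProd-FM has dynamic regret $\widetilde O(\min\{N_\omega+1,1+\sqrt{T\Omega}\})$ under relative-risk drift and $\widetilde O(\min\{N_\mu+1,1+T^{1/3}V_\mu^{2/3}\})$ under Wasserstein drift, apart from approximation and fitting errors. We give a short, self-contained proof of both theorems. The algorithm and the assumptions are unchanged, and no constant increases. The main observation is that the square root of the absolute velocity risk of a fixed field is Lipschitz in the target law, up to the gating error. Fitting and selection then follow from a single inequality about one example, and a single partition of the horizon gives all four rates. In the Wasserstein variation bound, the proof also removes the smoothing remainder and reduces the approximation multiplier from $300\log(eT)+138$ to $11$.
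\end{abstract}

\section{Introduction}\label{sec:intro}
Flow matching trains a generative model by least squares: the input is a point on a path from noise to data, and the label is the velocity of that path \citep{lipman2023,liu2023,albergo2023}. If the data law changes from round to round, a long history lowers the sampling error but describes an earlier regression problem. \citet{srikanth2026} formulate this trade-off as a dynamic-regret problem over a fixed nonconvex neural class. Their learner, DyProd-FM, fits fields on dyadic pieces of the past and selects one of them with Prod. Their two main theorems bound its regret under two notions of drift, neither of which the learner knows.

What makes these theorems long to prove? The original analysis follows the \emph{excess} risk over the best field in the class. That field changes with the round and with the history, so the optimizers of different objectives must be compared with each other. Under Wasserstein drift this takes a smoothing estimate for pairs of fields, an approximate quadratic-growth inequality, a self-bounding argument for two optimizers, and a second set of historical, lifetime, and interval bounds.

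We follow the \emph{absolute} risk $Q_t(v)$, the squared distance from $v$ to the ideal velocity, and subtract the class optimum only at the end. The theorems already allow a multiple of the approximation error, so every step may lose a constant factor in $Q_t$. It then suffices to compare the risks of one field at two rounds.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A Lipschitz bound for the root risk.} We show that $|\sqrt{Q_t(v)}-\sqrt{Q_s(v)}|\le\Lambda_*W_2(\mu_s,\mu_t)+\sqrt\delta$, where $\delta$ is the gating error (Lemma~\ref{lem:lipschitz}). This one-field statement involves no optimizer and replaces the whole second-order transfer described above.
\item \textbf{One inequality for fitting and selection.} A bound on the first two moments of one loss difference (Lemma~\ref{lem:onestep}) controls both the empirical minimizer and Prod (Lemma~\ref{lem:oracle}). Bernstein's inequality, the high-probability estimation bound, and the best common field of a history are not needed.
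\item \textbf{One lifetime bound and one partition.} Proposition~\ref{prop:lifetime} covers both notions of drift. Lemma~\ref{lem:partition} takes the place of the dyadic interval cover, the change-point partition, the three-case choice of block length, and the greedy bin count.
\end{enumerate}
The complete proofs are in Appendices~\ref{app:consequences}--\ref{app:target}. Beyond elementary measure theory they use the inequalities of Markov, Jensen, and Cauchy--Schwarz, and Plancherel's identity.

\section{Related Work}\label{sec:related}
\paragraph{Flow matching.}
The model, the algorithm, and the rates are due to \citet{srikanth2026}, whose proof is the only earlier one we know. We keep four of their ingredients and prove each again: the tail estimate for the gate, the use of squared-loss second moments inside Prod, the splitting of a target move into a shift of the noise and a shift of the label, and the Hellinger cost of the noise shift. They build on the fixed-target variance bound of \citet{sahoo2026}. Changing measure by Cauchy--Schwarz on square roots of densities is standard \citep[see][]{law2015}. Our addition is to apply it with the conditional mean of the residual as the test function.

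\paragraph{Fast rates.}
Bounding an empirical minimizer through an exponential moment is a classical method \citep{zhang2006,vanerven2015}. It is also known that a leading constant larger than one permits fast rates for nonconvex classes \citep{lecue2012}. Lemma~\ref{lem:oracle}(a) is an instance of these ideas.

\paragraph{Dynamic regret.}
Prod and its potential argument come from \citet{cesabianchi2007}, the sleeping version from \citet{gaillard2014}, and dyadic lifetimes from work on strongly adaptive learning \citep{daniely2015}. \citet{baby2019} obtain the exponents $T^{1/3}V^{2/3}$ in online total-variation forecasting. Our condition \eqref{eq:comparable} is a variant of the closeness relation of \citet{huang2023}, who compare excess risks up to a factor and an additive error. Balancing $V/\tau$ switches against an error $T\tau$ or $T\tau^2$ is explicit in \citet{wang2026}, who treat convex losses. Recursive splitting of dyadic intervals is familiar from tree approximation \citep{donoho1997}.

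\section{Problem Setting}\label{sec:setting}
The setting is that of \citet{srikanth2026}, and we keep its notation.

\subsection{Sampling and Velocity Risk}
There are $T\ge1$ rounds. Round $t$ supplies $m\ge1$ triples $\xi_{t,i}=(X_0,X_1,r)$ with law $\nu\otimes\mu_t\otimes\lambda$. Here $\nu$ is a base law on $\R^d$, $\mu_t$ is the current target, and $\lambda$ is a law of flow time on $[0,1]$. The targets are determined by an exogenous, possibly random, environment $E$. Given $E$, all triples and algorithmic seeds are independent, and $\E_t$ denotes expectation over one new triple of round $t$.

An interpolation $I_r$ with $r$-derivative $Z_r$ turns a triple into the input $U=(I_r(X_0,X_1),r)$ and the label $Z=Z_r(X_0,X_1)$. With $b_t(U)=\E_t[Z\mid U]$, the loss and the absolute risk of a field $v$ are
\[
 L_t(v)=\E_t\norm{v(U)-Z}^2,\qquad Q_t(v)=\E_t\norm{v(U)-b_t(U)}^2 .
\]
By orthogonality, $L_t(v)-Q_t(v)$ is nonnegative and does not depend on $v$. The learner deploys a field $v_t$ from a class $\V$ before seeing batch $t$. Its regret and the approximation errors are
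\[
 \Reg=\sum_{t=1}^T[Q_t(v_t)-a_t],\qquad a_t=\min_{v\in\V}Q_t(v),\qquad \mathcal A_I=\sum_{t\in I}a_t,\qquad\App=\mathcal A_{[1,T]} .
\]

\subsection{Two Measures of Nonstationarity}
\paragraph{Relative-risk variation.} For $t<T$ let
\[
 \omega_t=\tfrac12\sup_{u,v\in\V}\big|[L_{t+1}(v)-L_{t+1}(u)]-[L_t(v)-L_t(u)]\big| .
\]
The deterministic caps $\Omega$ and $N_\omega$ bound, almost surely, the sum of the $\omega_t$ and the number of nonzero $\omega_t$.

\paragraph{Target-law variation.} In the same way, $V_\mu$ and $N_\mu$ bound the sum of the quadratic Wasserstein distances $W_2(\mu_{t+1},\mu_t)$ and the number of them that are nonzero.

\subsection{Assumptions}
\begin{assumption}[Endpoints]\label{ass:tails}
For some $\kappa>0$, $\E_t\exp(\norm{X_j}^2/\kappa^2)\le2$ for all $t$ and $j\in\{0,1\}$.
\end{assumption}

\begin{assumption}[Path]\label{ass:path}
The maps $I_r$ and $Z_r$ are jointly Borel. Each path $r\mapsto I_r(x_0,x_1)$ is absolutely continuous and joins $x_0$ to $x_1$. For some $c_Z>0$, the chosen version of its derivative satisfies $\norm{Z_r(x_0,x_1)}\le c_Z(\norm{x_0}+\norm{x_1}+1)$.
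\end{assumption}

\begin{assumption}[Neural class]\label{ass:network}
The class is $\V=\{v_\theta:\theta\in\Theta\}$, where $v_\theta(x,r)=W_Dh_{D-1}+b_D$, $h_0=(x,r)$, and $h_j=\phi_j(W_jh_{j-1}+b_j)\in\R^{n_j}$ for $1\le j<D$, with $D\ge2$. The activations act coordinatewise, are $L_\phi$-Lipschitz, and take values in $[-b,b]$. The set $\Theta\subset\R^P$ of trainable entries is nonempty and closed, and on it $\norm{W_j}_{\mathrm{op}}\le V_j$ and $\norm{b_j}\le c_j$.
\end{assumption}
\begin{remark}
All fields are therefore bounded by $B_v=V_Db\sqrt{n_{D-1}}+c_D$. The original assumption also asks for differentiable activations and a monotone first activation. We use neither.
\end{remark}

Fix any gate radius $M>0$. The gated loss and its upper bound are
\[
 \ell_M(v)=\ind\{\norm{X_0}\le M,\ \norm{X_1}\le M\}\,\norm{v(U)-Z}^2,\qquad B=[B_v+c_Z(2M+1)]^2 .
\]
For an interval $H$ of rounds, $\widehat L_H(v)$ is the mean of $\ell_M(v)$ over the $m|H|$ triples of $H$.

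\begin{assumption}[Fitting]\label{ass:fit}
From the data of $H$ and independent randomness, the fitting routine returns a measurable $\widehat v_H\in\V$ with $\widehat L_H(\widehat v_H)\le\inf_\V\widehat L_H+\eopt$ almost surely.
\end{assumption}

The last assumption is needed only for Wasserstein drift.

\begin{assumption}[Smoothing]\label{ass:smooth}
(a) The path is $I_r=\alpha(r)x_0+\beta(r)x_1$, where $\alpha,\beta\in C^1([0,1])$, $\alpha(0)=\beta(1)=1$, and $\alpha(1)=\beta(0)=0$. Assumption~\ref{ass:path} then holds with $c_Z=\max\{\norm{\alpha'}_\infty,\norm{\beta'}_\infty\}$. (b) The base has a density $\varphi^2$ with $0\le\varphi\in H^1(\R^d)$. Let $\iota$ be the largest eigenvalue of its Fisher information $4\int\nabla\varphi\nabla\varphi^\top$. (c) We have $\alpha>0$ $\lambda$-almost everywhere and, with $J=\alpha\beta'-\alpha'\beta$, the moments $m_h=\E_\lambda[\beta^2/\alpha^2]$ and $m_k=\E_\lambda[J^2/\alpha^2]$ are finite.
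\end{assumption}

\section{Main Results}\label{sec:results}
\subsection{The Learner: DyProd-FM}
Let $d_T=\lceil\log_2T\rceil$. A \emph{lifetime} is a nonempty intersection of $[1,T]$ with a node of the binary tree on $[1,2^{d_T}]$. There are $M_e<4T$ distinct lifetimes.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} DyProd-FM \citep{srikanth2026}. Start with $w_I=1/M_e$ for every lifetime $I$. In round $t$:
\begin{enumerate}[label=\arabic*:,itemsep=1pt,topsep=3pt]
\item Each lifetime $I\ni t$, with first round $a$, proposes a field $v_{I,t}$. If $t=a$, this is any member of $\V$ chosen from past information. If $t>a$, it is the fit $\widehat v_{[a,a+q-1]}$ with $q=2^{\lfloor\log_2(t-a)\rfloor}$.
\item Deploy $v_t=v_{I,t}$ with probability $p_{I,t}=w_I/\sum_{K\ni t}w_K$.
\item Observe the batch. Compute $x_{I,t}=\frac1{Bm}\sum_i\ell_M(v_{I,t};\xi_{t,i})$ and $\bar x_t=\sum_{I\ni t}p_{I,t}x_{I,t}$.
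\item For each $I\ni t$, multiply $w_I$ by $1+(\bar x_t-x_{I,t})/32$.
\end{enumerate}
\hrule\medskip

\noindent The original algorithm prescribes the proposal at $t=a$ and the warm starts of the fits. Our results hold for every such choice.

\subsection{Theoretical Guarantees}
Let $\zeta=B/(mT)^2$. Fix a deterministic set $\mathcal N\subset\V$ of $K_M$ fields whose gated losses form a $\zeta$-cover of $\{\ell_M(v):v\in\V\}$ in supremum norm. For $\gamma\in\{1,2\}$ put
\begin{align*}
 C_\ell&=2[(B_v+c_Z)^2+c_Z^2],&\delta&=2C_\ell(1+M^2+4\kappa^2)e^{-M^2/(4\kappa^2)},\\
 e_0&=3\eopt+4\zeta+6\delta,&k_\gamma&=43B\log(eM_e)+\frac{72\gamma Bd_T\log K_M}{m}.
\end{align*}

\begin{theorem}[Relative-risk tracking]\label{thm:main}
Under Assumptions~\ref{ass:tails}--\ref{ass:fit}, for every flow-time law, DyProd-FM satisfies
\[
 \E\Reg\le k_1+\min\big\{d_Tk_1N_\omega,\ 6\sqrt{d_Tk_1T\Omega}\big\}+(4+3d_T)\,\E\App+Te_0 .
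\]
\end{theorem}

For Wasserstein drift, define a clipping radius and a Lipschitz constant by
\[
 B_\circ=B_v+c_Z(1+M),\qquad\Lambda_*=\sqrt{m_k}+\tfrac32B_\circ\sqrt{\iota m_h}.
\]

\begin{theorem}[Target-law tracking]\label{thm:target}
Under Assumptions~\ref{ass:tails} and~\ref{ass:network}--\ref{ass:smooth}, DyProd-FM satisfies both
\begin{align}
 \E\Reg&\le k_1+d_Tk_1N_\mu+(4+3d_T)\,\E\App+Te_0,\label{eq:count}\\
 \E\Reg&\le k_2+2(6\Lambda_*d_Tk_2)^{2/3}\,T^{1/3}V_\mu^{2/3}+11\,\E\App+T(2e_0+36\delta).\label{eq:variation}
\end{align}
\end{theorem}

At fixed problem scales and with $M=4\kappa\sqrt{\log(emT)}$, the quantities $k_\gamma$ and $\Lambda_*$ are polylogarithmic in $mT$, and $T(\zeta+\delta)=O(1)$. This gives the rates in the abstract.

\paragraph{Recovering the original statements.}
Theorems~1 and~2 of \citet{srikanth2026} bound $\E\Reg$, respectively, by
\begin{align*}
 \mathsf F_T={}&\min\big\{K_T(N_\omega+1),\ K_T+2\sqrt{10K_TT\Omega}\big\}+H_T\E\App+Te_f,\\
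 \mathsf T_T={}&\min\big\{K_T(N_\mu+1)+H_T\E\App+Te_f,\\
 &\qquad\ 2K_T^++2(2\bar c)^{1/3}(K_T^+)^{2/3}T^{1/3}V_\mu^{2/3}+37\esm TV_\mu+H_T^+\E\App+Te_f^+\big\}.
\end{align*}
Here $D_T=2(1+d_T)$, $\Gamma=1+\log(2K_M)$, and
\begin{align*}
 K_T&=D_T\big[44B\log(eM_e)+120B\Gamma\log(eT)/m\big],&H_T&=8\log(eT),\\
 K_T^+&=D_T\big[44B\log(eM_e)+360B\Gamma\log(eT)/m\big],&H_T^+&=300\log(eT)+138,\\
 e_f&=4\eopt+9\zeta+20\delta,&e_f^+&=10\eopt+25\zeta+55\delta.
\end{align*}
Their smoothing constants satisfy $\esm\ge0$ and $\bar c\ge99\Lsm^2$, where $\Lsm=2\sqrt{m_k}+\sqrt6B_\circ\sqrt{\iota m_h}\ge\Lambda_*$. Since $d_T\le1+\frac32\log T$, we have
\[
 D_Tk_1\le K_T,\quad D_Tk_2\le K_T^+,\quad4+3d_T\le H_T,\quad e_0\le e_f,\quad2e_0+36\delta\le e_f^+,\quad36\Lambda_*^2\le\bar c .
\]
Also $6\le2\sqrt{10}$ and $11\le H_T^+$. Our bounds are therefore at most $\mathsf F_T$ and $\mathsf T_T$, term by term, for all $T,m\ge1$ and $M>0$.

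\paragraph{Lower bounds.} The matching lower bounds are separate propositions in \citet{srikanth2026}. We neither use nor reprove them.

\section{Proof Outline of the Main Results}\label{sec:outline}
From now on the environment is fixed and expectations are conditional on it. All caps and constants are deterministic, so each final bound can be averaged over $E$.

\subsection{Historical Estimation and Aggregation}
Both stages of the learner act on differences of gated losses. For $u,v\in\V$ define
\[
 Y(v,u)=\frac{\ell_M(v)-\ell_M(u)}{32B},\qquad\Delta_t(v,u)=Q_t(v)-\tfrac53Q_t(u)-\tfrac43\delta,\qquad C=\tfrac{128}3B .
\]

\begin{lemma}[One example]\label{lem:onestep}
For $Y=Y(v,u)$ we have $|Y|\le\frac1{32}$ and $\E_t[Y-Y^2]\ge\Delta_t(v,u)/C$.
\end{lemma}

The same polynomial appears in two elementary inequalities:
\begin{equation}\label{eq:elementary}
 e^{-y}\le1-(y-y^2),\qquad\log(1+y)\ge y-y^2\qquad(|y|\le\tfrac12).
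\end{equation}
The first handles empirical minimization and the second handles Prod.

\begin{lemma}[Fitting and selection]\label{lem:oracle}
Let $e_1=(4\eopt+7\zeta+7\delta)/3$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For a deterministic interval $H$ of $q$ rounds and a deterministic $u\in\V$,
\[
 \frac1q\sum_{s\in H}\E Q_s(\widehat v_H)\le\frac5{3q}\sum_{s\in H}Q_s(u)+\frac{C\log K_M}{mq}+e_1 .
\]
\item For every lifetime $I$,
\[
 \sum_{t\in I}\E Q_t(v_t)\le\frac53\sum_{t\in I}\E Q_t(v_{I,t})+C\log M_e+\frac43|I|\delta .
\]
\end{enumerate}
\end{lemma}

\subsection{Lifetimes with Small Drift}
Drift enters through one condition, with $\gamma=1$ for Theorem~\ref{thm:main} and $\gamma=2$ for Theorem~\ref{thm:target}.

\begin{proposition}[Regret on a lifetime]\label{prop:lifetime}
Let $\gamma\in\{1,2\}$ and $\rho\ge0$. Suppose that a lifetime $I$ satisfies
\begin{equation}\label{eq:comparable}
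 Q_t(v)\le\gamma Q_s(v)+(2-\gamma)a_t+\rho\qquad\text{for all }s,t\in I\text{ and }v\in\V .
\end{equation}
Then, with $H_{(1)}=4+3d_T$ and $H_{(2)}=11$,
\[
 \sum_{t\in I}[\E Q_t(v_t)-a_t]\le k_\gamma+H_{(\gamma)}\mathcal A_I+\gamma|I|\big(\tfrac92\rho+e_0\big).
\]
\end{proposition}

The drift cost is linear in $|I|$, so a partition of the horizon need not control the lengths of its pieces.

\begin{lemma}[Partition]\label{lem:partition}
Let $z_1,\ldots,z_{T-1}\ge0$ have sum at most $V$, with at most $N$ nonzero terms. For every $\tau>0$, the horizon $[1,T]$ is a disjoint union of at most $1+d_T\min\{N,V/\tau\}$ lifetimes $I$, each with $\sum_{t:\,t,t+1\in I}z_t\le\tau$.
\end{lemma}

Appendix~\ref{app:common} proves these four statements. For relative-risk drift, \eqref{eq:comparable} is immediate from the definition of $\omega_t$, and Theorem~\ref{thm:main} follows (Appendix~\ref{app:main}).

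\subsection{Base Smoothing and Target-Law Transfer}
\begin{lemma}[The root risk is Lipschitz]\label{lem:lipschitz}
Under Assumptions~\ref{ass:tails}, \ref{ass:network}, and~\ref{ass:smooth}, for all rounds $s,t$ and all $v\in\V$,
\[
 \sqrt{Q_t(v)}\le\sqrt{Q_s(v)}+\Lambda_*W_2(\mu_s,\mu_t)+\sqrt\delta .
\]
\end{lemma}

The root risk is the $L^2$ norm of the conditional mean of the residual $v(U)-Z$ given $U$. Moving the target changes the residual by $O(W_2)$ in $L^2$, and it changes the underlying law by $O(W_2)$ in Hellinger distance. For bounded residuals, the norm of a conditional mean is Lipschitz under both changes. Appendix~\ref{app:target} proves this and squares the result to obtain \eqref{eq:comparable} with $\rho$ quadratic in the drift.

\section{Conclusion}
Both regret bounds for DyProd-FM follow once the absolute risks of a single field are comparable across nearby rounds. An error linear in the drift gives $\sqrt{T\Omega}$, and a quadratic error gives $T^{1/3}V_\mu^{2/3}$. Like the original proof, ours needs the moments in Assumption~\ref{ass:smooth}(c), so it does not settle the Wasserstein rate under uniform flow time.

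\section*{AI Use Statement}
This paper, including its proofs, was written by a large language model.

\appendix
\section{Consequences of Assumptions}\label{app:consequences}
\subsection{Endpoint Gating}
Let $R=v(U)-Z$ with $v\in\V$, and let $\Pi$ be the Euclidean projection onto the ball of radius $B_\circ$ about the origin. We claim that
\begin{equation}\label{eq:gate}
 0\le L_t(v)-\E_t\ell_M(v)\le\delta,\qquad\E_t\norm{R-\Pi R}^2\le\delta/4 .
\end{equation}
Put $S=\norm{X_0}+\norm{X_1}$, so that $\norm R\le B_v+c_Z(1+S)$ and $\norm R^2\le C_\ell(1+S^2)$. Convexity of $x\mapsto e^{x^2/\kappa^2}$ and Assumption~\ref{ass:tails} give $\E_te^{S^2/(4\kappa^2)}\le2$. With $p=2e^{-M^2/(4\kappa^2)}$, Markov's inequality yields
\[
 \Prob(S>M)\le p,\qquad\E_t(S^2-M^2)_+=\int_{M^2}^\infty\Prob(S^2>y)\,dy\le4\kappa^2p .
\]
The gate rejects only when $S>M$, so it discards expected loss at most $C_\ell(1+M^2+4\kappa^2)p=\delta$. Next, $\norm{R-\Pi R}^2\le c_Z^2(S-M)_+^2\le c_Z^2(S^2-M^2)_+$. The mean of this is at most $4c_Z^2\kappa^2p\le\delta/4$, because $C_\ell\ge4c_Z^2$. This proves \eqref{eq:gate}. Since $L_t-Q_t$ is a nonnegative constant and $\ell_M\le B$, it follows that for $u,v\in\V$,
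\begin{equation}\label{eq:bias}
 Q_t(v)-Q_t(u)\le\E_t[\ell_M(v)-\ell_M(u)]+\delta,\qquad Q_t(v)\le B+\delta .
\end{equation}

\subsection{Minimizers and Covering Numbers}
The set $\Theta$ is compact and $\theta\mapsto Q_t(v_\theta)$ is continuous by dominated convergence, so $a_t$ is attained. On the gate all residuals have norm at most $\sqrt B$, and factoring a difference of squares gives
\begin{equation}\label{eq:losslip}
 |\ell_M(v)-\ell_M(u)|\le2\sqrt B\,\norm{v(U)-u(U)} .
\end{equation}
Gated inputs also satisfy $\norm{I_r}\le M+c_Z(2M+1)$. Replacing $\theta$ by $\theta'$ changes the affine output of layer $j$ by at most $V_j\norm{h_{j-1}-h'_{j-1}}+(1+\norm{h'_{j-1}})\norm{\theta-\theta'}$. At fixed scales, induction on $j$ and \eqref{eq:losslip} show that $\theta\mapsto\ell_M(v_\theta)$ is Lipschitz in supremum norm, with constant $O(\sqrt B(1+M))=O(B)$. A net of $\Theta$ with mesh of order $(mT)^{-2}$ is thus a valid $\mathcal N$, with $\log K_M=O(P\log(emT))$.

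\section{Results Shared by Theorems 1 and 2}\label{app:common}
\subsection{Proof of Lemma~\ref{lem:onestep}}
Gated losses lie in $[0,B]$, so $|Y|\le\frac1{32}$. By \eqref{eq:bias}, $32B\,\E_tY\ge Q_t(v)-Q_t(u)-\delta$. By \eqref{eq:losslip} and the triangle inequality through $b_t$,
\[
 32B\,\E_tY^2\le\tfrac18\E_t\norm{v(U)-u(U)}^2\le\tfrac14[Q_t(v)+Q_t(u)] .
\]
Subtract the second estimate from the first and multiply by $4/3$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:oracle}}
\textbf{(a) Fitting.} Lemma~\ref{lem:onestep} and \eqref{eq:elementary} give $\E_se^{-Y(v,u)}\le1-\Delta_s(v,u)/C\le e^{-\Delta_s(v,u)/C}$. By independence, every fixed $v$ therefore satisfies $\E e^{\Xi(v)}\le1$, where
\[
 \Xi(v)=\sum_{s\in H}\sum_{i\le m}\Big[\frac{\Delta_s(v,u)}C-Y(v,u;\xi_{s,i})\Big]
 =\frac{mq}C\Big[\frac1q\sum_{s\in H}\Delta_s(v,u)-\frac43\big(\widehat L_H(v)-\widehat L_H(u)\big)\Big].
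\]
Let $\tilde v$ be the first member of $\mathcal N$ whose gated loss is uniformly within $\zeta$ of that of $\widehat v_H$. By Jensen's inequality,
\[
 \E\,\Xi(\tilde v)\le\log\E\sum_{v\in\mathcal N}e^{\Xi(v)}\le\log K_M .
\]
Assumption~\ref{ass:fit} gives $\widehat L_H(\tilde v)-\widehat L_H(u)\le\eopt+\zeta$, so
\[
 \frac1q\sum_{s\in H}\E\Delta_s(\tilde v,u)\le\frac{C\log K_M}{mq}+\frac43(\eopt+\zeta).
\]
Finally, $Q_s(\widehat v_H)\le Q_s(\tilde v)+\zeta+\delta$ by \eqref{eq:bias}, and (a) follows from the definition of $\Delta_s$.

\medskip\noindent\textbf{(b) Selection.} The weights stay positive. Their total stays equal to one, because $\sum_{K\ni t}w_K(\bar x_t-x_{K,t})=0$. The final value of $w_I$ is thus at most one, which means
\[
 \sum_{t\in I}\log\Big(1+\frac{\bar x_t-x_{I,t}}{32}\Big)\le\log M_e,
 \qquad\text{where}\quad\frac{\bar x_t-x_{I,t}}{32}=\sum_{K\ni t}\frac{p_{K,t}}m\sum_{i\le m}Y(v_{K,t},v_{I,t};\xi_{t,i}).
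\]
Condition on the earlier batches and seeds that determine the proposals and probabilities of round $t$. Batch $t$ is independent of them. By concavity of the logarithm, \eqref{eq:elementary}, and Lemma~\ref{lem:onestep}, the $t$-th logarithm has conditional mean at least $\sum_Kp_{K,t}\Delta_t(v_{K,t},v_{I,t})/C$. This is the conditional mean of $\Delta_t(v_t,v_{I,t})/C$. Hence $\sum_{t\in I}\E\Delta_t(v_t,v_{I,t})\le C\log M_e$, which is (b).\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lifetime}}
At the first round of $I$, the proposal has risk at most $B+\delta\le B+e_1$ by \eqref{eq:bias}. At a later round $t$ it equals $\widehat v_H$ for a prefix $H\subset I$ of length $q$. Let $u$ minimize $Q_t$. Averaging \eqref{eq:comparable} over $s\in H$, once in each direction, gives
\[
 Q_t(\widehat v_H)\le\frac\gamma q\sum_{s\in H}Q_s(\widehat v_H)+(2-\gamma)a_t+\rho,\qquad
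 \frac1q\sum_{s\in H}Q_s(u)\le\gamma a_t+(2-\gamma)\frac{\mathcal A_I}q+\rho .
\]
Lemma~\ref{lem:oracle}(a) joins these two bounds. Using $1+\frac53\gamma\le\frac83\gamma$, we get
\[
 \E Q_t(v_{I,t})\le\big(\tfrac53\gamma^2+2-\gamma\big)a_t+\frac\gamma q\Big[\frac{C\log K_M}m+\tfrac53(2-\gamma)\mathcal A_I\Big]+\gamma\big(\tfrac83\rho+e_1\big).
\]
The length $q$ is a power of two below $2^{d_T}$, and each value of $q$ is used in at most $q$ rounds. The factors $1/q$ therefore sum to at most $d_T$. Sum over $t\in I$, apply Lemma~\ref{lem:oracle}(b), and subtract $\mathcal A_I$. The result has three parts.
\begin{itemize}[itemsep=1pt]
\item The fixed cost is $\frac53B+C\log M_e+\frac53\gamma d_TC\log(K_M)/m\le k_\gamma$.
\item The coefficient of $\mathcal A_I$ is $(31+25d_T)/9\le H_{(1)}$ if $\gamma=1$, and $91/9\le H_{(2)}$ if $\gamma=2$.
\item The cost per round is $\frac53\gamma(\frac83\rho+e_1)+\frac43\delta\le\frac\gamma9(40\rho+20\eopt+35\zeta+47\delta)\le\gamma(\frac92\rho+e_0)$.\hfill$\square$
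\end{itemize}

\subsection{Proof of Lemma~\ref{lem:partition}}
Give round $t$ the level $\lfloor\tau^{-1}\sum_{s<t}z_s\rfloor$, and call a pair $\{t,t+1\}$ a \emph{cut} if its two levels differ. Levels are nondecreasing integers in $[0,V/\tau]$, so there are at most $\min\{N,V/\tau\}$ cuts. Start from the root of the binary tree and repeatedly replace any node that contains a cut by its two children. A cut lies in at most $d_T$ nodes, and each replacement adds one piece. We end with at most $1+d_T\min\{N,V/\tau\}$ nodes. Their nonempty intersections with $[1,T]$ are lifetimes of constant level, and the internal increments of such a lifetime sum to less than $\tau$.\hfill$\square$

\section{Proof of Theorem 1}\label{app:main}
Apply Lemma~\ref{lem:partition} with $z_t=\omega_t$. Let $s,t$ belong to the same piece, and let $u$ minimize $Q_t$. A risk difference between two fields changes by at most $2\omega_j$ between rounds $j$ and $j+1$, so
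\[
 Q_t(v)-a_t=Q_t(v)-Q_t(u)\le Q_s(v)-Q_s(u)+2\tau\le Q_s(v)+2\tau .
\]
This is \eqref{eq:comparable} with $\gamma=1$ and $\rho=2\tau$. Summing Proposition~\ref{prop:lifetime} over the pieces gives, for every $\tau>0$,
\[
 \E\Reg\le k_1+d_Tk_1\min\{N_\omega,\Omega/\tau\}+9T\tau+(4+3d_T)\App+Te_0 .
\]
Letting $\tau\downarrow0$ gives the count bound. The identity $\inf_{\tau>0}(x/\tau+y\tau)=2\sqrt{xy}$ for $x,y\ge0$ gives the variation bound. Average over $E$.\hfill$\square$

\section{Proof of Theorem 2}\label{app:target}
\subsection{Proof of Lemma~\ref{lem:lipschitz}}
\textbf{Step 1: put both rounds on one space.} Let $\pi(dy_s,dy_t)$ be an optimal coupling of $\mu_s$ and $\mu_t$, and write $W=W_2(\mu_s,\mu_t)$. On the space of points $(x,r,y_s,y_t)$, take the reference measure $dx\otimes\lambda\otimes\pi$, with $L^2$ norm $\norm\cdot_2$. Set $U=(x,r)$ and, for $j\in\{s,t\}$,
\[
 f_j=\alpha^{-d/2}\varphi\Big(\frac{x-\beta y_j}\alpha\Big),\qquad Z_j=\frac{\alpha'x+Jy_j}\alpha,\qquad R_j=v(U)-Z_j .
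\]
Under the law $\Prob_j$ with density $f_j^2$, the vector $X_0=(x-\beta y_j)/\alpha$ has law $\nu$ and is independent of $(r,y_s,y_t)\sim\lambda\otimes\pi$. Moreover $x=\alpha X_0+\beta y_j$ and $Z_j=\alpha'X_0+\beta'y_j$. So $(U,Z_j)$ is an example of round $j$ under $\Prob_j$. We have
\begin{equation}\label{eq:twoshifts}
 \norm{(R_t-R_s)f_s}_2=\sqrt{m_k}\,W,\qquad\norm{f_t-f_s}_2\le\tfrac12\sqrt{\iota m_h}\,W .
\end{equation}
The equality holds because $R_t-R_s=(J/\alpha)(y_s-y_t)$. For the inequality, Plancherel's identity and $|e^{iy}-1|\le|y|$ give
\[
 \int|\varphi(z+\sigma)-\varphi(z)|^2dz\le\int\langle\sigma,\nabla\varphi(z)\rangle^2dz\le\tfrac14\iota\norm\sigma^2 .
\]
Take $\sigma=(\beta/\alpha)(y_t-y_s)$ and integrate against $\lambda\otimes\pi$.

\medskip\noindent\textbf{Step 2: change the law in a conditional mean.} For a random vector $X$, let $N_j(X)=\norm{\E_{\Prob_j}[X\mid U]\,f_j}_2$. This is a seminorm, $N_j(X)\le\norm{Xf_j}_2$, and $N_j(R_j)=\sqrt{Q_j(v)}$. Put $\varepsilon=B_\circ\norm{f_t-f_s}_2$. We claim that
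\begin{equation}\label{eq:change}
 N_t(X)\le N_s(X)+3\varepsilon\qquad\text{whenever }\norm X\le B_\circ\text{ everywhere}.
\end{equation}
Choose a version $g=g(U)$ of $\E_{\Prob_t}[X\mid U]$ with $\norm g\le B_\circ$ everywhere, and let $A=N_t(X)=\norm{gf_t}_2$. Then $\norm{gf_s}_2\le A+\varepsilon$. Because $g$ is a function of $U$, conditioning on $U$ and Cauchy--Schwarz give
\begin{align*}
 A^2=\int\langle g,X\rangle f_t^2
 &=\int\langle g,X\rangle f_s^2+\int\langle g,X\rangle(f_t+f_s)(f_t-f_s)\\
 &\le(A+\varepsilon)N_s(X)+(2A+\varepsilon)\varepsilon .
\end{align*}
Thus $(A-\varepsilon)(A+\varepsilon)\le(A+\varepsilon)(N_s(X)+2\varepsilon)$. Dividing by $A+\varepsilon$ proves \eqref{eq:change}, which is trivial when $A+\varepsilon=0$.

\medskip\noindent\textbf{Step 3: clip the residual.} By \eqref{eq:gate}, $\norm{(R_j-\Pi R_j)f_j}_2\le\frac12\sqrt\delta$ for both $j$. Apply \eqref{eq:change} to $\Pi R_t$, and then use \eqref{eq:twoshifts} and the fact that $\Pi$ is $1$-Lipschitz:
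\begin{align*}
 N_t(R_t)&\le N_t(\Pi R_t)+\tfrac12\sqrt\delta
 \le N_s(\Pi R_t)+3\varepsilon+\tfrac12\sqrt\delta\\
 &\le N_s(\Pi R_s)+\sqrt{m_k}\,W+3\varepsilon+\tfrac12\sqrt\delta
 \le N_s(R_s)+\sqrt{m_k}\,W+3\varepsilon+\sqrt\delta .
\end{align*}
By \eqref{eq:twoshifts}, $\sqrt{m_k}\,W+3\varepsilon\le\Lambda_*W$.\hfill$\square$

\subsection{Completing the Proof}
If $\mu_{t+1}=\mu_t$, then $\omega_t=0$. So $N_\mu$ is a valid value of $N_\omega$, and Theorem~\ref{thm:main} gives \eqref{eq:count}.

For \eqref{eq:variation}, apply Lemma~\ref{lem:partition} with $z_t=W_2(\mu_{t+1},\mu_t)$. Two rounds $s,t$ of the same piece have $W_2(\mu_s,\mu_t)\le\tau$ by the triangle inequality. Squaring Lemma~\ref{lem:lipschitz} gives
\[
 Q_t(v)\le2Q_s(v)+4\Lambda_*^2\tau^2+4\delta,
\]
which is \eqref{eq:comparable} with $\gamma=2$ and $\rho=4\Lambda_*^2\tau^2+4\delta$. Summing Proposition~\ref{prop:lifetime} over the pieces gives, for every $\tau>0$,
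\[
 \E\Reg\le k_2+d_Tk_2V_\mu/\tau+36\Lambda_*^2T\tau^2+11\App+T(2e_0+36\delta).
\]
For $x,y\ge0$ we have $\inf_{\tau>0}(x/\tau+y\tau^2)\le2x^{2/3}y^{1/3}$: take $\tau^3=x/y$, or pass to a limit if $xy=0$. Applying this and averaging over $E$ proves \eqref{eq:variation}.\hfill$\square$

\end{document}
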